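# LOWER BOUNDS FOR THE CONCENTRATION FRAMEWORK OF NEURAL NETWORKS: DISTANT CLASSES WITH MANY EQUAL MOMENTS AND NEARLY EQUAL PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Louart and Couillet model each class of data as a Lipschitz image of a Gaussian vector, and describe an extreme learning machine through the first two moments of its features. This article measures how far such a description can be pushed towards the inputs. For $\varepsilon\in(0,1/2]$ and large $q$, we construct a $(1+\varepsilon)$-Lipschitz Gaussian image in $\mathbb R^q$ at Wasserstein distance at least $c\sqrt q$ from $\mathcal N(0,I_q)$, where $c>0$ depends only on $\varepsilon$. The two laws have equal moments up to order $q$, and their images under *every* linear map of rank at most $(1-\varepsilon)q$ are within $e^{-cq}$ in total variation. A hidden layer with 1-Lipschitz activations and a weight matrix of norm at most one, of any width and however trained, gives them mean features within $e^{-cq}$. The order of this last exponent is optimal. We also find the sharp worst-case rates of moment matching and of polynomial approximation for such data.

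***Index Terms*—** Neural networks, concentration of measure, extreme learning machines, moment problem, lower bounds.

## 1. INTRODUCTION

Concentration of measure is an attractive hypothesis for neural network analysis because Lipschitz layers preserve it. Louart and Couillet [1] built a random matrix framework on this observation. For concentrated features $x=\sigma(Ws)$, their formulas for the resolvent and for the output of an extreme learning machine (ELM) involve only the class means $\bar M_\ell$ and second moments $\Sigma_\ell$ of $x$. The framework was later applied to generative models [2], and its resolvent estimates have been considerably sharpened [3, 4, 5]. These resolvent estimates all take the moments of the *features* as given.

Two further improvements suggest themselves. First, one would like to compute the feature moments from simple statistics of the *input* $s\in\mathbb R^q$, such as its moments or its projections. Recent analyses of the failure of Gaussian equivalence [6, 7] encourage this hope, since they trace the failure to low-dimensional non-Gaussian components. Second, [1] closes with two well-separated classes that an odd activation cannot discriminate and that ReLU can. One would like a guarantee that some activation and some weights always succeed on well-separated concentrated classes.

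In this article we give one construction that limits both improvements, together with converse bounds. All statements concern large $q$ and Lipschitz constant $1+\varepsilon$, with $\varepsilon$ fixed.

- A concentrated class can be at distance of order $\sqrt q$ from the standard Gaussian class, while no classifier whose first layer has rank at most $(1-\varepsilon)q$ beats chance by more than $e^{-cq}$ (Theorem 1).
- For the same classes, no single layer with $\|W\|\le1$ and 1-Lipschitz activations separates the mean features by more than $e^{-cq}$, whatever its rank or width (Theorem 2).
- In the worst case, $K$ input moments determine the mean of a 1-Lipschitz feature map to accuracy of exact order $\min(\sqrt q,q/\sqrt K)$. Polynomials of degree $K$ approximate 1-Lipschitz functions in $L^2$ to exact order $\min(1,q/\sqrt K)$ (Theorem 3).

The closest earlier constructions match Gaussian moments in a hidden low-dimensional subspace [8, 9], or independently along many directions [10]. Even when all $q$ directions are used, this gives a distance of order $\sqrt{q/K}$, and one well-placed neuron detects the perturbation. For $K\geq q$ we gain a factor $\sqrt q$, and no such neuron exists. Generators that fool all polynomial-size discriminators are known under a cryptographic assumption, with polynomial Lipschitz bounds [11]. Our tests are more restricted, but the result is unconditional and the Lipschitz constant is $1+\varepsilon$. Exponential lower bounds for one hidden layer [12] and quantitative Cramér–Wold theorems [13] are also known, without the requirement that each class be concentrated. Finally, Bizeul and Klartag [14] relate the learning of Lipschitz functions to polynomial approximation, whose Gaussian rate is $K^{-1/2}$ in every dimension. Theorem 3 shows that a $(1+\varepsilon)$-Lipschitz map can worsen this rate by the full factor $q$.

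Several ingredients are borrowed. Sparse linear maps with limited independence come from Gallager's codes [15] and from local pseudorandom generators [16]. Hiding a signal from every partial observer is the theme of the wire-tap channel of type II [17]. Periodically modulated Gaussians appear in [18], and the moment identities we use are those of Schoenberg's B-splines [19]. The work here is to combine them under an almost sharp Lipschitz constraint, and to handle all subspaces rather than coordinate subspaces only.

**Notation.** The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\gamma_q=\mathcal N(0,I_q)$, and $\varphi,\Phi$ for the standard normal density and distribution function. We set $e(y)=e^{2\pi iy}$ and $|y|_{\mathbb T}=\operatorname{dist}(y,\mathbb Z)$. Throughout, $\varepsilon\in(0,1/2]$ is fixed. The constants $c,C>0$ depend at most on $\varepsilon$ and may change from line to line. "Large $q$" means $q\geq q_0(\varepsilon)$.

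## 2. SYSTEM SETTING

### 2.1. Basic notions

**Definition 1** (Concentrated classes). *$\mathcal G_q(\lambda)$ is the set of laws of $F(g)$, where $g$ is a standard Gaussian vector of any finite dimension and $F$ is a $\lambda$-Lipschitz map into $\mathbb R^q$.*

This is the data model of [1]. We use the following consequences of Gaussian concentration [20].

**Property 1.** *If $s\sim\mu\in\mathcal G_q(\lambda)$ and $f:\mathbb R^q\to\mathbb R$ is 1-Lipschitz, then $Y=f(s)-\mathbb Ef(s)$ satisfies, for $y>0$ and $r\ge1$,*
$$\mathbb EY^2\le\lambda^2,\qquad \mathbb P(Y\geq y)\le e^{-y^2/2\lambda^2},\qquad \mathbb E|Y|^r\le(C\lambda\sqrt r)^r.$$

We write $d_{\rm TV}(\mu_1,\mu_2)=\sup_A|\mu_1(A)-\mu_2(A)|$. The Wasserstein distance $\mathcal W(\mu_1,\mu_2)$ is the supremum of $\int f\,d(\mu_1-\mu_2)$ over 1-Lipschitz real functions $f$. Equivalently, it is the largest gap $\|\bar M_1-\bar M_2\|$ that a 1-Lipschitz feature map can produce. Our upper bounds on it use a standard smoothing argument.

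**Lemma 1** (Smoothing). *Let $\eta$ be a signed measure on $\mathbb R^d$ with total mass $0$, finite first moment and $|\eta|(\mathbb R^d)\le2$. Put $\hat\eta(\omega)=\int e^{i\omega^{\mathsf T}s}d\eta(s)$. For every 1-Lipschitz $f$ and all $B,\Lambda>0$, with $C$ absolute,*
$$\Big|\int f\,d\eta\Big|\le\frac{C\sqrt d}{\Lambda}+\int_{\|s\|>B}\|s\|\,d|\eta|+B\Big(\frac{CB\Lambda}{\sqrt d}\Big)^{d/2}\sup_{\omega\in[-\Lambda,\Lambda]^d}|\hat\eta(\omega)|.$$

*Proof.* Assume $f(0)=0$, and let $\tilde f(s)$ be $f(s)$ clipped between $\pm(2B-\|s\|)_+$. This function is 1-Lipschitz, bounded by $B$, zero for $\|s\|\geq2B$, and equal to $f$ for $\|s\|\le B$. Since $|f-\tilde f|\le\|s\|$, replacing $f$ by $\tilde f$ costs at most the second term.

Convolve $\tilde f$ in each coordinate with the probability density proportional to $(\sin(\Lambda y/4)/y)^4$. Its variance is $C/\Lambda^2$, so this costs at most the first term. Its Fourier transform vanishes outside $[-\Lambda,\Lambda]$. By Fourier inversion, Cauchy–Schwarz and Plancherel, the remaining integral is at most $\|\tilde f\|_{L^2}(\Lambda/\pi)^{d/2}\sup|\hat\eta|$. The ball of radius $2B$ has volume at most $(CB/\sqrt d)^d$, which gives the third term. □

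### 2.2. Two facts on integer vectors

The first fact is the existence of sparse codes close to the Singleton bound. We prove it by Gallager's method [15], in the form we need.

**Lemma 2** (Sparse codes). *Let $0<\alpha<\alpha'<1$. There is $D$ such that, for all sufficiently large $q$, some $G\in\mathbb Z^{q\times m}$ with $m\le\alpha'q$ has the following properties. Its rows and columns have $\ell_1$ norm at most $D$. Every nonzero $k\in\mathbb Z^q$ with $G^{\mathsf T}k=0$ has more than $\alpha q$ nonzero entries.*

*Proof.* Put $\zeta=(\alpha'-\alpha)/4$. A random $D'$-partition is obtained by permuting $[q]$ uniformly and cutting it into consecutive blocks of size $D'$, the last possibly smaller.

*Small supports.* Take four independent $D_1$-partitions with $D_1=\lceil8/\zeta\rceil$. Each has at most $2q/D_1$ blocks. Let $\delta=(3e^3D_1^2)^{-1}$, and fix a set $A$ of size $j$ with $2\le j\le\delta q$. If no block of a given partition meets $A$ in exactly one point, then $\lfloor j/2\rfloor$ blocks cover $A$. This has probability at most
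$$\Big(\frac{4eq}{D_1j}\Big)^{j/2}\Big(\frac{D_1j}{2q}\Big)^j=\Big(\frac{eD_1j}{q}\Big)^{j/2}.$$
There are at most $(eq/j)^j$ such sets. The probability that some $A$ fails in all four partitions is therefore at most $\sum_{j\le\delta q}(e^3D_1^2j/q)^j\le\sum_{j\ge1}3^{-j}<1$.

Fix a successful choice, and let $G_1$ be its point–block incidence matrix. It has at most $\zeta q$ columns. Over any field, $G_1^{\mathsf T}k\ne0$ whenever $1\le|\operatorname{supp}k|\le\delta q$.

*Larger supports.* Choose a prime $\varpi$ with $\varpi^\zeta>4$, and then an integer $D_2\geq1/\zeta$ with $(1-\delta)^{D_2}\le1/\varpi$. Take $\lceil(\alpha+2\zeta)D_2\rceil$ independent $D_2$-partitions. For large $q$, their number $m_2$ of full blocks lies between $(\alpha+\zeta)q$ and $(\alpha+3\zeta)q$. To each full block attach a column supported on it, with independent uniform entries in $\{0,\dots,\varpi-1\}$. Call this matrix $G_2$.

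Fix $k\in\mathbb F_\varpi^q$ with $\delta q<|\operatorname{supp}k|\le\alpha q$. Any $j$ given blocks all miss its support with probability at most $(1-\delta)^{jD_2}\le\varpi^{-j}$. Expanding the product below gives
$$\mathbb P(G_2^{\mathsf T}k=0)\le\mathbb E\prod_{\text{blocks}}\big(\varpi^{-1}+1_{\{\text{block misses }\operatorname{supp}k\}}\big)\le(2/\varpi)^{m_2}.$$
There are at most $2^q\varpi^{\alpha q}$ such vectors, so the union bound is at most $(4\varpi^{-\zeta})^q<1$.

Take $G=[G_1,G_2]$ for a successful choice. A nonzero integer vector of $\ker G^{\mathsf T}$, divided by the gcd of its entries, is nonzero modulo $\varpi$. It therefore has more than $\alpha q$ nonzero entries. □

The second fact lets us treat arbitrary projections. An integer vector that nearly fills a sparse random set stays far from any given subspace of codimension $\varepsilon q$.

**Lemma 3** (Random supports). *Let $a=10^{-6}\varepsilon^3$, and let $R\subset[q]$ contain each index independently with probability $a$. Let $\Pi$ be a deterministic orthogonal projection of rank at least $\varepsilon q$. For large $q$, with probability at least $1-e^{-cq}$, every $k\in\mathbb Z^q$ such that*
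$$\operatorname{supp}k\subset R,\qquad|R\setminus\operatorname{supp}k|\le a\varepsilon q/16$$
*satisfies $\|\Pi k\|^2>a\varepsilon^2q/256$.*

*Proof.* Draw a set $R^+$ with inclusion probability $2a$, and obtain $R$ by keeping each of its elements with probability $1/2$. Put
$$H=\{i:\Pi_{ii}\geq\varepsilon/2\},\qquad J=R^+\cap H.$$
Since $\operatorname{tr}\Pi\geq\varepsilon q$, we have $|H|\geq\varepsilon q/2$. Let $\Pi'$ be the orthogonal projection onto the vectors in the range of $\Pi$ that vanish on $R^+\setminus H$. Then $\Pi'$ is independent of $J$, $\Pi'\preceq\Pi$, and $\operatorname{tr}(\Pi-\Pi')\le|R^+\setminus H|$. For $k$ supported in $R^+$,
$$\|\Pi k\|^2\geq k_J^{\mathsf T}\Pi'_{JJ}k_J.\tag{1}$$

*Few small eigenvalues.* Let $V\subset\mathbb R^J$ be spanned by the eigenvectors of $\Pi'_{JJ}$ with eigenvalue below $\varepsilon/4$, and let $\nu=\dim V$. Treating off-diagonal and diagonal entries separately,
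$$\mathbb E\big\|\Pi'_{JJ}-\operatorname{diag}(\Pi_{ii})_{i\in J}\big\|_F^2\le4a^2q+2a\,\mathbb E\operatorname{tr}(\Pi-\Pi')\le8a^2q.$$
By the min–max principle, the matrix inside the norm has at least $\nu$ eigenvalues below $-\varepsilon/4$. Hence $\mathbb E\nu\le128a^2q/\varepsilon^2$.

Changing the membership of one index in $R^+$ either adds or deletes a row and a column of $\Pi'_{JJ}$, or perturbs it by rank at most one. By interlacing, $\nu$ changes by at most one. The bounded differences inequality, applied to $\nu$ and to $|J|$, gives with probability $1-e^{-cq}$
$$|J|\geq a\varepsilon q/2,\qquad\nu\le256a^2q/\varepsilon^2\le|J|/1000.$$
Condition on such an $R^+$. The set $R\cap J$ is then a uniform subset of $J$.

*Few possible supports.* For $v\in V$, put $A(v)=\{i\in J:|v_i|>1/2\}$. This set is determined by which of $2|J|$ affine functions on the $\nu$-dimensional space $V$ are positive. Any $\nu+1$ of these functions have a nontrivial constant linear combination, so they cannot realize all $2^{\nu+1}$ patterns. By the Sauer–Shelah lemma, the number of sets $A(v)$ is at most
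$$\sum_{j\le\nu}\binom{2|J|}{j}\le(2000e)^{|J|/1000}\le e^{|J|/16}.$$

Suppose that $k$ violates the lemma, and let $v$ be the projection of $k_J$ onto $V$. By (1), $\|k_J-v\|^2\le a\varepsilon q/64$. Thus $|k_i-v_i|\geq1/2$ for at most $a\varepsilon q/16$ indices. At the other indices of $J$, integrality shows that $k_i\ne0$ exactly when $i\in A(v)$. Therefore
$$|A(v)\,\triangle\,(R\cap J)|\le a\varepsilon q/8\le|J|/4.$$
For each fixed set $A(v)$, Hoeffding's inequality bounds the probability of this event by $e^{-|J|/8}$. The union bound is $e^{-|J|/16}\le e^{-cq}$. □

### 2.3. Construction of the classes

The first class is $\gamma_q$. In the second, a small random fraction of the coordinates lie near fine grids whose offsets form a codeword. The whole vector shows slightly more offsets than the code has degrees of freedom, which separates the classes. A projection of codimension $\varepsilon q$ will show too few.

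**Constants.** Set
$$a=10^{-6}\varepsilon^3,\quad\xi=\varepsilon/112,\quad\tau=1-\xi,\quad\alpha=(1-6\xi)a,\quad\alpha'=(1-5\xi)a,$$
and take $G,m,D$ from Lemma 2. Choose $\varrho\in(0,1/12)$ such that $48D\varrho^{\xi a}\le1/e$. Then choose $L$ so that the Fejér kernel
$$\kappa(y)=\sum_{|j|<L}(1-|j|/L)\,e(jy)$$
satisfies $\int_{-\varrho}^{\varrho}\kappa\geq1-\xi$. Recall that $0\le\kappa\le L$ and $\int_0^1\kappa=1$. The constants $D,\varrho,L$ depend only on $\varepsilon$. The remaining parameter is an integer $N\geq N_0(\varepsilon)$, with $N_0$ sufficiently large, and we put $h=\sqrt{\xi/N}$.

**One coordinate.** Let $b$ be the density of $\tau Z+Y$. Here $Z$ is standard normal, $Y=h(U_1+\dots+U_N)$, the $U_j$ are uniform on $[-\frac12,\frac12]$, and all these variables are independent. The density $b$ is smooth, even and log-concave. Its Fourier transform has a zero of order $N$ at every nonzero multiple of $2\pi/h$, so
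$$\int y^r\,b(y)\,e(jy/h)\,dy=0\qquad(j\in\mathbb Z\setminus\{0\},\ 0\le r<N).\tag{2}$$
In particular, $y/h$ is uniform modulo 1 under $b$. Hoeffding's lemma gives $\mathbb Ee^{vY}\le e^{\xi v^2/8}$. Since $\tau^{-2}\geq1+2\xi$ and $8\tau^4\geq2$,
$$\tau b(y)\le\frac{e^{-y^2/2\tau^2}}{\sqrt{2\pi}}\,\mathbb Ee^{yY/\tau^2}\le\varphi(y)\,e^{-\xi y^2/2}.\tag{3}$$
By (2) and (3), the following are probability densities for all $\theta\in\mathbb R$ and $t\in[0,1]$:
$$r_\theta(y)=\varphi(y)+\tau b(y)\big(\kappa(y/h-\theta)-1\big),\qquad p_{t,\theta}=(1-ta)\varphi+ta\,r_\theta.$$

**The vector.** Draw $u$ uniformly in $[0,1]^m$. Given $u$, draw $s_1,\dots,s_q$ independently, with $s_i$ of density $p_{t,(Gu)_i}$. Denote the law of $s$ by $\mu^t$. Then $\mu^0=\gamma_q$, and the second class is $\mu^1$. Intermediate values of $t$ are used only in Theorem 3.

**Lemma 4** (Lipschitz representation). *There is a map $F$ such that $F(g,t)\sim\mu^t$ for $g\sim\gamma_{q+m}$. It is $(1+\varepsilon/2)$-Lipschitz in $g$ and $h\sqrt q$-Lipschitz in $t$.*

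*Proof.* For any 1-periodic $C^1$ function $\Omega$,
$$\Big|\int_{-\infty}^yb(v)\,\Omega'(v/h-\theta)\,dv\Big|\le2h\|\Omega\|_\infty\,b(y).$$
For $y\le0$, integrate by parts and use that $b$ increases. For $y\geq0$, the integral over $\mathbb R$ vanishes, and the same argument applies on $[y,\infty)$.

Put $V_\theta(y)=a\int_{-\infty}^y(r_\theta-\varphi)$. Apply the last bound with $\Omega(v)=\int_0^v(\kappa-1)$, and then with $\Omega=\kappa$. Together with (3), this gives
$$|V_\theta(y)|\le2ah\,\varphi(y)e^{-\xi y^2/2},\qquad|\partial_\theta V_\theta(y)|\le2ahL\,\varphi(y).\tag{4}$$

Define $T=T(v,\theta,t)$ by $\Phi(T)+tV_\theta(T)=\Phi(v)$. As a function of $v$, it transports $\gamma_1$ to $p_{t,\theta}$. Since $p_{t,\theta}\geq(1-a)\varphi$, the implicit function theorem and (4) show that $T$ is $C^1$, with
$$|\partial_\theta T|\le hL,\qquad|\partial_tT|\le h,\qquad0\le\partial_vT\le\frac{\varphi(v)}{(1-a)\varphi(T)}.$$
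The function $\varphi\circ\Phi^{-1}$ is concave, with derivative $-T$ at $\Phi(T)$. Hence
$$\varphi(v)\le\varphi(T)+|T\,V_\theta(T)|\le(1+2a)\varphi(T),$$
where we used $h|T|e^{-\xi T^2/2}\le1$. It follows that $\partial_vT\le1+\varepsilon/4$.

Set $u_j=\Phi(g_{q+j})$ and $F_i(g,t)=T(g_i,(Gu)_i,t)$. The Schur test gives $\|G\|\le D$. The Lipschitz constant in $g$ is thus at most $1+\varepsilon/4+hLD$, which is at most $1+\varepsilon/2$ for $N\geq N_0$. The bound in $t$ follows from $|\partial_tT|\le h$. □

## 3. MAIN RESULTS

### 3.1. Moments, projections and separation

**Theorem 1.** *For large $q$ and every integer $K\geq q$, there is $\mu\in\mathcal G_q(1+\varepsilon)$ with the following properties.*

*(i) $\mu$ and $\gamma_q$ have the same moments of total degree at most $K$.*

*(ii) For every matrix $W$ of rank at most $(1-\varepsilon)q$, the laws of $Ws$ under $\mu$ and under $\gamma_q$ are within $e^{-cq}$ in total variation.*

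*(iii) There are sets $\mathcal A_1,\mathcal A_2$ at distance at least $cq/\sqrt K$ from each other such that $\gamma_q(\mathcal A_1)\geq1-e^{-cq}$ and $\mu(\mathcal A_2)\geq1-e^{-cq}$. Moreover, $\mathcal W(\mu,\gamma_q)\geq cq/\sqrt K$.*

*Proof.* Take $N=\max(N_0,\lceil K/(\alpha q)\rceil)\le CK/q$ and $\mu=\mu^1$. Lemma 4 gives $\mu\in\mathcal G_q(1+\varepsilon)$.

For $R\subset[q]$, let $\mu_R$ have density
$$\mathbb E_u\prod_{i\in R}r_{(Gu)_i}(s_i)\prod_{i\notin R}\varphi(s_i).$$
Then $\mu^t=\mathbb E_R\,\mu_R$, where $R$ contains each index independently with probability $ta$. Expand $\kappa$ in its Fourier series, and use $\mathbb E_u\,e(-k^{\mathsf T}Gu)=1_{\{G^{\mathsf T}k=0\}}$. The density of $\mu_R-\gamma_q$ becomes
$$\sum_{k\in\mathcal K_R}c_k\,\psi_k(s)\,e(k^{\mathsf T}s/h),\qquad\psi_k(s)=\prod_{k_i\ne0}b(s_i)\prod_{k_i=0}\varphi(s_i).\tag{5}$$
Here $|c_k|\le1$, and $\mathcal K_R$ is the set of nonzero $k\in\mathbb Z^q$ with $G^{\mathsf T}k=0$, $\|k\|_\infty<L$ and $\operatorname{supp}k\subset R$. By Lemma 2, each such $k$ has more than $\alpha q$ nonzero entries.

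*(i)* Let $k\in\mathcal K_R$. A monomial of degree at most $K\le\alpha qN$ has exponent below $N$ in some coordinate of $\operatorname{supp}k$. By (2), it integrates to zero against the corresponding term of (5). This proves (i) for every $\mu^t$.

*(ii)* Let $\Pi$ be the orthogonal projection onto $\ker W$, whose rank is at least $\varepsilon q$. A vector of density $\psi_k$ can be written as $X'+\tau Z$, with $Z\sim\gamma_q$ independent of $X'$. Its image under $W$ depends only on $X'$ and $(I_q-\Pi)Z$. Integrating out $\Pi Z$ first gives, for every Borel set $A$,
$$\Big|\int1_A(Ws)\,\psi_k(s)\,e(k^{\mathsf T}s/h)\,ds\Big|\le\exp\big(-2\pi^2\tau^2\|\Pi k\|^2/h^2\big).$$

With probability $1-e^{-cq}$, the set $R$ satisfies both $|R|\le(1+\xi)aq$ and the conclusion of Lemma 3. For such $R$, every $k\in\mathcal K_R$ has $|R\setminus\operatorname{supp}k|\le7\xi aq=a\varepsilon q/16$. Therefore
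$$|\mu_R(Ws\in A)-\gamma_q(Ws\in A)|\le(2L)^q\exp\Big(-\frac{\pi^2\tau^2a\varepsilon^2q}{128\,h^2}\Big)\le e^{-q}$$
for $N\geq N_0$. Averaging over $R$ proves (ii), with constants independent of $W$.

*(iii)* Let $\mathcal A_2$ be the closed set of those $s$ for which some $u\in[0,1]^m$ satisfies
$$\#\{i:|s_i/h-(Gu)_i|_{\mathbb T}\le\varrho\}\geq(1-3\xi)aq.$$
We have $p_{1,\theta}(y)\geq a\tau b(y)\kappa(y/h-\theta)$. So under $\mu$, given the latent $u$, the indices meet this condition independently, each with probability at least $a\tau(1-\xi)\geq(1-2\xi)a$. Hoeffding's inequality gives $\mu(\mathcal A_2)\geq1-e^{-cq}$.

Put
$$\Delta=\varrho h\sqrt{\xi aq}\geq cq/\sqrt K,\qquad\mathcal A_1=\{s:\operatorname{dist}(s,\mathcal A_2)>\Delta\}.$$
A point $s\notin\mathcal A_1$ differs from some point of $\mathcal A_2$ by more than $\varrho h$ in at most $\xi aq$ coordinates. Round the associated $u$ to a point $u'$ of a grid of mesh at most $\varrho/D$ and cardinality at most $(2D/\varrho)^m$. Then $|s_i/h-(Gu')_i|_{\mathbb T}\le3\varrho$ for at least $(1-4\xi)aq$ indices.

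Under $\gamma_q$, the variables $s_i/h$ modulo 1 are independent, with density at most $1+h\varphi(0)\le2$. Since $m\le(1-5\xi)aq$,
$$\gamma_q(\mathcal A_1^c)\le(2D/\varrho)^m\,2^q\,(12\varrho)^{(1-4\xi)aq}\le(48D\varrho^{\xi a})^q\le e^{-q}.$$
Finally, the function $f_0=\min(\operatorname{dist}(\cdot,\mathcal A_2),\Delta)$ is 1-Lipschitz and, for large $q$,
$$\int f_0\,d\gamma_q-\int f_0\,d\mu\geq\Delta/2.\tag{6}$$
This gives the bound on $\mathcal W$. □

Take $K=q$. The two classes are then separated with margin of order $\sqrt q$, apart from an exponentially small mass. Yet by (ii), every classifier whose first layer has rank at most $(1-\varepsilon)q$ has balanced test error at least $\frac12-e^{-cq}$. The later layers, the size of the weights, the training algorithm and the number of samples are unrestricted.

### 3.2. Ridge regression and ELM classification

We now allow any rank and any width. As in [1], the features are $x=\sigma(Ws)\in\mathbb R^p$ with $\|W\|\le1$. Each neuron may have its own 1-Lipschitz activation $\sigma_j$, which covers biases. For input classes $\mu_1,\mu_2$, write $\mathbb E_\ell$ for expectation under $\mu_\ell$, and set $\bar M_\ell=\mathbb E_\ell\,x$ and $\Sigma_\ell=\mathbb E_\ell\,xx^{\mathsf T}$.

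**Theorem 2.** *Let $q$ be large, let $\mu_1=\gamma_q$, and let $\mu_2$ be the law of Theorem 1 with $K=q$. The following hold for all $p$, $W$ and $\sigma$ as above.*

*(i) $\|\bar M_1-\bar M_2\|\le e^{-cq}$. If $\sigma(0)=0$, then also $\|\Sigma_1-\Sigma_2\|_F\le e^{-cq}$.*

*(ii) For every $\beta\in\mathbb R^p$, the two laws of the score $\beta^{\mathsf T}x$ are at Wasserstein distance at most $C\|\beta\|\sqrt{(\log q)/q}$.*

*Conversely, for each $\delta>0$ there is $C_\delta$ with the following property. For any two centered laws in $\mathcal G_q(2)$ at Wasserstein distance at least $\delta\sqrt q$, some single neuron as above has $|\bar M_1-\bar M_2|\geq e^{-C_\delta q}$.*

*Proof.* Subtracting a constant vector from $x$ changes neither $\bar M_1-\bar M_2$ nor the distance in (ii). We may thus assume $\sigma(0)=0$, so that $|x_j|\le|w_j^{\mathsf T}s|$ for the rows $w_j$ of $W$.

*(i)* Let $r\le q/2$ and $Y=x_{j_1}\cdots x_{j_r}$. The moments of $s$ of order $2r$ are Gaussian in both classes, and $(2r-1)!!\le r^r$. By Hölder's inequality,
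$$\mathbb E_\ell Y^2\le r^r\prod_{i=1}^r\|w_{j_i}\|^2.$$
The variable $Y$ depends on a projection of rank at most $r\le(1-\varepsilon)q$. By Theorem 1(ii), the two laws of this projection can be coupled so that they differ with probability at most $e^{-2c_1q}$, for some $c_1\in(0,1]$ depending only on $\varepsilon$. Cauchy–Schwarz then gives
$$|\mathbb E_1Y-\mathbb E_2Y|\le2e^{-c_1q}\,r^{r/2}\prod_{i=1}^r\|w_{j_i}\|.$$
Whatever the width, $\sum_j\|w_j\|^2\le q$. Summing squares over $j_1,\dots,j_r$ yields
$$\|\mathbb E_1x^{\otimes r}-\mathbb E_2x^{\otimes r}\|_F\le2e^{-c_1q}(rq)^{r/2}.\tag{7}$$
The cases $r=1$ and $r=2$ prove (i).

*(ii)* Assume $\|\beta\|=1$, and put $S=\beta^{\mathsf T}(x-\bar M_1)$ and $r=\lfloor c_1q/(2\log(2q))\rfloor$. Since $\|\bar M_1\|\le\sqrt q$, the binomial formula and (7) give, for $j\le r$,
$$|\mathbb E_1S^j-\mathbb E_2S^j|\le2e^{-c_1q}(2q)^j\le2e^{-c_1q/2}.$$
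In particular $|\mathbb E_2S|\le1$. As $S$ is 1-Lipschitz in $s$, Property 1 gives $\mathbb E_\ell S^2\le C$ and $\mathbb E_\ell|S|^r\le(C\sqrt r)^r$.

Let $\eta$ be the difference of the two laws of $S$. Taylor's formula gives, for an absolute constant $C_0$,
$$|\hat\eta(\omega)|\le2e^{|\omega|-c_1q/2}+(C_0|\omega|/\sqrt r)^r.$$
For large $q$, this is at most $2e^{-r}$ when $|\omega|\le\Lambda=\sqrt r/(eC_0)$. Lemma 1 with $d=1$ and $B=\sqrt q$ bounds the distance by $C/\sqrt r+C/\sqrt q+Cqe^{-r}$. This proves (ii).

*Converse.* Apply Lemma 1 to the difference $\eta$ of the two laws, with $B=32\sqrt q/\delta$ and $\Lambda=C/\delta$. For $C$ large enough, each of the first two terms is at most $\delta\sqrt q/4$. For the second term we use $\int\|s\|^2d|\eta|\le8q$. Hence some $\omega$ with $0<\|\omega\|\le\Lambda\sqrt q$ has
$$|\hat\eta(\omega)|\geq(\delta^2/64)\,(\delta^2/C)^{q/2}.$$
Take $W=\omega^{\mathsf T}/\|\omega\|$ and $\sigma(y)=\cos(\|\omega\|y+\vartheta)/\|\omega\|$. For a suitable phase $\vartheta$, the gap between the means equals $|\hat\eta(\omega)|/\|\omega\|$. □

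Consider ridge regression with labels $+1$ and $-1$ for the two classes, and penalty $z\|\beta\|^2$. Comparing its cost with that of $\beta=0$ gives $\|\beta^\star\|\le z^{-1/2}$. Conditionally on any training set, the output $S(x)=x^{\mathsf T}\beta^\star$ therefore satisfies
$$\tfrac12\mathbb E_1(S(x)-1)^2+\tfrac12\mathbb E_2(S(x)+1)^2\ \geq\ 1-(\bar M_1-\bar M_2)^{\mathsf T}\beta^\star\ \geq\ 1-\frac{e^{-cq}}{\sqrt z}.$$
The zero predictor has error 1. Unless $z$ is exponentially small, the ELM gains essentially nothing, even if $W$ and $\sigma$ are chosen after seeing the data.

### 3.3. The number of input moments required

Below, $\asymp$ denotes two-sided bounds with constants depending only on $\varepsilon$.

**Theorem 3.** *Let $q$ be large and let $K\geq1$ be an integer.*

*(i) Over pairs $\mu_1,\mu_2\in\mathcal G_q(1+\varepsilon)$ with equal moments up to degree $K$,*
$$\sup\mathcal W(\mu_1,\mu_2)\asymp\min\big(\sqrt q,\ q/\sqrt K\big).$$

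*(ii) Over $\mu\in\mathcal G_q(1+\varepsilon)$ and 1-Lipschitz $f:\mathbb R^q\to\mathbb R$,*
$$\sup_{\mu,f}\ \inf_{\deg P\le K}\|f-P\|_{L^2(\mu)}\asymp\min\big(1,\ q/\sqrt K\big).$$

*Proof. Upper bounds.* By translation, assume that the laws are centered. Property 1 bounds the quantity in (i) by $4\sqrt q$ and that in (ii) by 2. It remains to prove the bound $Cq/\sqrt K$ when $K\geq C_1q$, for a large absolute constant $C_1$.

For (i), take $\eta=\mu_1-\mu_2$. For (ii), let $P$ be the orthogonal projection of $f$ onto the polynomials of degree at most $K$. If $f\ne P$ in $L^2(\mu)$, take $d\eta=(f-P)\,d\mu/\|f-P\|_{L^2(\mu)}$, so that $\int f\,d\eta=\|f-P\|_{L^2(\mu)}$. In both cases $\eta$ annihilates polynomials of degree at most $K$. Also, the integral of a nonnegative function against $|\eta|$ is at most twice its largest $L^2$ norm under the laws involved.

Taylor's formula and Property 1 give $|\hat\eta(\omega)|\le(C_0\|\omega\|/\sqrt K)^K$. This is at most $e^{-K}$ on $[-\Lambda,\Lambda]^q$ for $\Lambda=\sqrt{K/q}/(eC_0)$. With $B=4\sqrt K$, Property 1 also gives $\mathbb P(\|s\|>B)\le e^{-K/2}$. Lemma 1 yields
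$$\Big|\int f\,d\eta\Big|\le\frac{Cq}{\sqrt K}+C\sqrt q\,e^{-K/8}+4\sqrt K\,(CK/q)^{q/2}e^{-K}.$$
For $C_1$ large enough, $(CK/q)^{q/2}\le e^{K/2}$, and the whole expression is at most $Cq/\sqrt K$.

*Lower bounds.* Both suprema are nonincreasing in $K$, so we may assume $K\geq q$. Part (i) is then contained in Theorem 1.

For (ii), keep the notation of that proof, and put $\mathsf m(t)=\int f_0\,d\mu^t$. Divide $[0,1]$ into $n_0=\lceil2h\sqrt q/\varepsilon\rceil$ equal intervals. By (6), one of them, $[t_0,t_1]$, satisfies
$$|\mathsf m(t_0)-\mathsf m(t_1)|\geq\frac{\Delta}{2n_0}\geq c\min(1,h\sqrt q)\geq c\min(1,q/\sqrt K).$$
Let $g_0$ be a further independent standard normal variable, and set $t=t_0+\min(1,\max(0,g_0))/n_0$. By Lemma 4, the vector $s=F(g,t)$ is $(1+\varepsilon)$-Lipschitz in $(g,g_0)$.

If $\deg P\le K$, then $\mathbb E[P(s)\mid t]=\int P\,d\gamma_q$ does not depend on $t$. The variable $t$ equals each of $t_0,t_1$ with probability at least $0.15$. By Jensen's inequality,
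$$\mathbb E|f_0(s)-P(s)|\geq\mathbb E\Big|\mathsf m(t)-\int P\,d\gamma_q\Big|\geq0.15\,|\mathsf m(t_0)-\mathsf m(t_1)|.$$
The $L^2$ error is at least this $L^1$ error. □

Thus, for a small fixed accuracy, order $q^2$ input moments are necessary and sufficient to determine $\bar M_\ell$ for all 1-Lipschitz feature maps. The same order of polynomial degree is needed for regression in the worst case. For Gaussian inputs, a degree independent of $q$ suffices.

### 3.4. Discussion of the results

**Neither occurrence of $\varepsilon$ in Theorem 1 can be removed.** A centered law in $\mathcal G_q(1)$ with identity covariance attains equality in the Gaussian Poincaré inequality in every coordinate. Its generating map is then affine, so the law is $\gamma_q$.

As for the rank, suppose that two centered laws in $\mathcal G_q(2)$ have projections within $1/2$ in total variation on some subspace of codimension $r$. Couple them so that these projections agree with probability at least $1/2$. Each remaining component has squared norm at most $40r$ with probability at least $0.9$. Any two sets of respective masses at least $0.9$ are therefore within distance $2\sqrt{40r}$. A separation of order $\sqrt q$ forces $r$ to be of order $q$.

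**General Lipschitz features do see the difference, even in their spectrum.** Take $K=q$, and let $\pi_0$ be the projection onto the ball of radius $2\sqrt q$. Since $\Delta\le\sqrt q$, the map
$$\Psi(s)=\frac{f_0(s)\,\pi_0(s)}{3\sqrt q}$$
is 1-Lipschitz. Draw $n=O(q)$ samples from each class. With probability $1-e^{-cq}$ for sufficiently large $q$, $\Psi$ multiplies all the Gaussian samples by the constant $\Delta/(3\sqrt q)$ and sends all the others to zero. The sample covariance matrix of the features is a scaled Wishart matrix for one class and zero for the other. By Goujon's theorem [21], ReLU networks with weight matrices of norm at most one, of unrestricted width and depth, approximate $\Psi$ uniformly on compact sets. The deterministic equivalent of [1] for such networks thus cannot be computed from the first $q$ moments of the input.

**What is not claimed.** The constants are very small and have not been optimized. For $W$ of rank above $(1-\varepsilon)q$, Theorem 2 controls the squared error and the laws of the scores in Wasserstein distance, but not the misclassification rate at zero margin. We do not claim that $f_0$ can be computed efficiently. We also leave open whether examples of this kind exist among log-concave classes.

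## 4. REFERENCES

[1] C. Louart and R. Couillet, "A random matrix and concentration inequalities framework for neural networks analysis," in *IEEE ICASSP*, 2018.

[2] M. E. A. Seddik, C. Louart, M. Tamaazousti, and R. Couillet, "Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures," in *ICML*, 2020.

[3] C. Chouard, "Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure," arXiv:2211.13044, 2022.

[4] Z. Fan, R. Ma, E. Paquette, and Z. Wang, "Anisotropic local law for non-separable sample covariance matrices," arXiv:2602.17960, 2026.

[5] R. Ma and T. Misiakiewicz, "The anisotropic local law for sample covariance matrices under quadratic-form concentration," arXiv:2609.09440, 2026.

[6] C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao, "Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization," arXiv:2604.03146, 2026.

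[7] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan, and T. Misiakiewicz, "When does Gaussian equivalence fail and how to fix it: Non-universal behavior of random features with quadratic scaling," arXiv:2512.03325, 2025.

[8] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *IEEE FOCS*, 2017.

[9] S. Chen, J. Li, and Y. Li, "Learning (very) simple generative models is hard," in *NeurIPS*, 2022.

[10] S. Bubeck, Y. T. Lee, E. Price, and I. Razenshteyn, "Adversarial examples from computational constraints," in *ICML*, 2019.

[11] S. Chen, J. Li, Y. Li, and R. Meka, "Minimax optimality (probably) doesn't imply distribution learning for GANs," in *ICLR*, 2022.

[12] I. Safran, D. Reichman, and P. Valiant, "Depth separations in neural networks: Separating the dimension from the accuracy," arXiv preprint, 2024.

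[13] S. G. Bobkov and F. Götze, "Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance," arXiv preprint, 2024.

[14] P. Bizeul and B. Klartag, "Entropy and learning of Lipschitz functions under log-concave measures," arXiv preprint, 2025.

[15] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[16] E. Mossel, A. Shpilka, and L. Trevisan, "On ε-biased generators in NC⁰," *Random Structures & Algorithms*, vol. 29, 2006.

[17] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Laboratories Technical Journal*, vol. 63, 1984.

[18] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," in *ACM STOC*, 2021.

[19] I. J. Schoenberg, "Contributions to the problem of approximation of equidistant data by analytic functions," *Quarterly of Applied Mathematics*, vol. 4, 1946.

[20] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

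[21] A. Goujon, "Universality of certifiably 1-Lipschitz ReLU networks," arXiv:2611.37762, 2026.
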